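# A Sharp Risk Threshold for One-Step Bayesian MPC of Linear Systems with One Input and at Least Three States

Claude

*Autonomous unpublished manuscript*

Abstract— **Bayesian risk-aware model predictive control (MPC) was proposed in the expectation that a risk-averse policy supplies its own excitation, with a risk monitor as a backup. We determine how far this is true for linear-quadratic systems with one input, n ≥ 3 states, Gaussian noise and a conjugate Gaussian prior. The controller minimizes the posterior Value at Risk, Conditional Value at Risk, or credible-ellipsoid worst case of a one-step cost with a Riccati terminal weight. Its risk level is summarized by a number β > 0. A monitor adds excitation only when the posterior precision of the input vector is below k^ν, where 0 < ν < 1/2. We find an explicit critical level β_c ≤ √(n−2). For almost every system, the upper growth exponent of the regret is almost surely min{1−ν, max{1/2, β²/(β²+β_c²)}}. Up to the critical level, the monitor eventually falls silent and the regret has exponent 1/2. Above it, learning alternates between stalls and bursts, and the regret exponent is strictly larger.**

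## I. Introduction

Li, Lin, Zhou and Zhang [1] combine online Bayesian learning with Bayesian Risk Optimization [3] to obtain a risk-aware MPC scheme. They argue that risk aversion provides both robustness and excitation, and they add a monitor that injects noise when the credible set stops shrinking. Their consistency theorem and its extension [2] concern countable parameter spaces and assume that the visited states and inputs are informative. This leaves open whether the risk-aware policy produces such data, and at what cost.

The linear-quadratic problem is the natural test, since a fixed linear feedback does not identify the system [4]. Certainty equivalence with injected noise attains regret of order √T up to logarithms [5]–[8], and this order is minimax optimal [9]. Robust synthesis has also been analyzed with injected noise [10]. Without such noise, learning can stop [11]. Kaji, Kandori and Yamamoto [12] show that it stops almost surely in scalar regression for responsive rules that are smooth in the posterior mean and covariance.

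Value at Risk (VaR), Conditional Value at Risk (CVaR) and worst-case objectives are not smooth in this sense. They penalize the posterior standard deviation, a property called first-order risk aversion [13]. Cautious controllers are known to stall at times [14], but we know of no earlier result that determines how the regret depends on the risk level.

We give such a result for Gaussian linear-quadratic systems with one input and $n\ge3$ states. The horizon is one step, as in the example of [1]. Let $\beta>0$ be the number of posterior standard deviations charged by the risk functional, and let the monitor enforce a precision of order $k^\nu$, with $0<\nu<1/2$. Theorem IV.7 shows that, for almost every system and almost surely,

$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}=\rho:=\min\Big\{1-\nu,\ \max\Big\{\frac12,\ \frac{\beta^2}{\beta^2+\beta_c^2}\Big\}\Big\},\tag{1}$$

where $R_T$ is the regret and $\beta_c$ is given by (2) below. For small $\nu$ the monitor acts only finitely often, so the exponent is that of the risk-aware policy itself.

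The mechanism is a cycle. Risk aversion holds the input near the average past feedback, whose effect is well known. The small remaining deviations move the estimate like a Brownian motion in $\mathbb R^n$, which drifts away from the value that would justify that feedback. Eventually the controller departs and collects a burst of information. The average feedback then catches up and the cycle restarts. The level $\beta_c$ separates shrinking cycles from growing ones.

Three tools are borrowed. We work under the prior-predictive law, as in [15], [16]. Our monitor adapts controlled variance pricing [17]. We pass to piecewise linear limits as in the fluid analysis of queues [18].

## II. Problem Formulation

Consider the system

$$x_{k+1}=A^*x_k+b^*u_k+w_k=\theta^*\phi_k+w_k,\qquad k\ge1,$$

where $x_k\in\mathbb R^n$, $n\ge3$, $u_k\in\mathbb R$, $\phi_k=(x_k;u_k)$, and the $w_k$ are i.i.d. $\mathcal N(0,I)$. The parameter $\theta^*=[A^*\ b^*]$ is unknown. The stage cost is $x^\top Qx+u^2$ with $Q\succ0$. We write $|x|_\Pi^2=x^\top\Pi x$.

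For stabilizable $\theta=[A\ b]$, let $\Pi(\theta)$ be the stabilizing Riccati solution, and put

$$H(\theta)=1+b^\top\Pi(\theta)b,\qquad K(\theta)=-b^\top\Pi(\theta)A/H(\theta).$$

These maps are smooth. At the true parameter, write

$$K^*=K(\theta^*),\quad H=H(\theta^*),\quad F^*=A^*+b^*K^*,\quad N=\Pi(\theta^*)F^*,\quad \Sigma=F^*\Sigma F^{*\top}+I.$$

For almost every $\theta^*$, the system is controllable and $A^*$ is invertible. Then $F^*=(I+b^*b^{*\top}\Pi(\theta^*))^{-1}A^*$ and $N$ are invertible too. We assume this throughout.

The regret is

$$R_T=\sum_{k<T}H\,(u_k-K^*x_k)^2 .$$

By the Bellman identity, it equals the excess cost over the optimal controller's average, up to a martingale and boundary terms.

Let $\omega(x)=Nx/|Nx|$, and let $ds$ be the uniform probability measure on the unit sphere. The *critical risk level* is defined by

$$\Gamma=\mathbb E_{x\sim\mathcal N(0,\Sigma)}\big[(x^\top\Sigma^{-1}x)\,\omega(x)\omega(x)^\top\big],\qquad \beta_c^2=(n-2)\Big(\int\frac{ds}{s^\top\Gamma s}\Big)^{-1}.\tag{2}$$

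Since $\Gamma\succ0$ and $\operatorname{tr}\Gamma=n$, Jensen's inequality gives $0<\beta_c^2\le n-2$. Equality holds exactly when $\Gamma=I$.

## III. Bayesian Risk-Aware MPC

### A. Bayesian Update

Under the prior, the rows of $\theta$ are independent Gaussians with a common covariance $P_1\succ0$. The posterior $\pi_k$, given the history $\mathcal F_k$ up to $x_k$, has the same form. Denote its mean by $M_k=[\hat A_k\ \hat b_k]$. Its row covariance satisfies

$$P_k^{-1}=P_1^{-1}+\sum_{j<k}\phi_j\phi_j^\top=:\begin{pmatrix}S_k&S_k\bar K_k^\top\\ \bar K_kS_k&\bar K_kS_k\bar K_k^\top+\lambda_k\end{pmatrix}.$$

The row vector $\bar K_k$ is the average past feedback gain. The posterior covariance of $b$ is $\lambda_k^{-1}I$. Define

$$\bar F_k=\hat A_k+\hat b_k\bar K_k,\quad e_k=u_k-\bar K_kx_k,\quad p_k=x_k^\top S_k^{-1}x_k,\quad \sigma_k^2=\phi_k^\top P_k\phi_k=p_k+\frac{e_k^2}{\lambda_k}.$$

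When $\theta^*$ is drawn from the prior, the innovation $\xi_k=(x_{k+1}-M_k\phi_k)/\sqrt{1+\sigma_k^2}$ is $\mathcal N(0,I)$ given $\mathcal F_k$. The least-squares recursions become

$$\begin{aligned}
\lambda_{k+1}&=\lambda_k+\frac{e_k^2}{1+p_k},&\hat b_{k+1}&=\hat b_k+\zeta_k\xi_k,\qquad \zeta_k=\frac{e_k}{\lambda_k\sqrt{1+\sigma_k^2}},\\
\bar K_{k+1}&=\bar K_k+\frac{e_kx_k^\top S_k^{-1}}{1+p_k},&\bar F_{k+1}&=\bar F_k+\frac{(\hat b_ke_k+\sqrt{1+\sigma_k^2}\,\xi_k)\,x_k^\top S_k^{-1}}{1+p_k}.
\end{aligned}\tag{3}$$

### B. Risk-Aware Control Policy

The terminal weight is $\Pi_k=\Pi(M_k)$, or $Q$ if $M_k$ is not stabilizable. After constants are dropped, the one-step problem is

$$u_k^r\in\arg\min_u\ \Big\{u^2+\mathcal R_{\pi_k}\big[\,|Ax_k+bu|_{\Pi_k}^2\big]\Big\}.\tag{4}$$

**Assumption III.1.** *A measurable minimizer in (4) is fixed. There are constants $\beta>0$ and $C$ such that, for every posterior, every $\phi$ and every $\Pi\succ0$, with $m=M\phi$ and $\sigma^2=\phi^\top P\phi$,*

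$$0\le\mathcal R\big[|\theta\phi|_\Pi^2\big]-|m|_\Pi^2-2\beta\sigma|\Pi m|\le C|\Pi|\sigma^2 .$$

To check this, write $\theta\phi=m+\sigma Z$ with $Z\sim\mathcal N(0,I)$. The cost is $|m|_\Pi^2+2\sigma m^\top\Pi Z+\sigma^2|Z|_\Pi^2$. For the following functionals, the objective in (4) is continuous and coercive, and the lower bound follows by monotonicity.

- **Worst case** over the credible ellipsoid $\|(\theta-M)P^{-1/2}\|_F\le\beta$. Here $Z$ ranges over $|Z|\le\beta$, which gives the upper bound.
- **CVaR** at a level in $(0,1)$, with $\beta=\mathrm{CVaR}(Z_1)$. The upper bound follows from subadditivity.
- **VaR** at a level in $(1/2,1)$, with $\beta=\mathrm{VaR}(Z_1)$. Conditioning on $Z_2,\dots,Z_n$ shows that $\Pr(Z_1\le c<Z_1+\varepsilon|Z|^2)=O(\varepsilon)$ uniformly for $c\in[\beta,\beta+1]$. Hence $\mathrm{VaR}(Z_1+\varepsilon|Z|^2)\le\beta+O(\varepsilon)$ for small $\varepsilon$. For $\varepsilon$ bounded below, this inequality is immediate.

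The monitor has an exponent $\nu$ and an arbitrary starting time $k_0$. We take $\operatorname{sign}0=1$.

**Algorithm 1: Bayesian Risk-Aware MPC with a Precision Monitor**

```
for k = 1, 2, ... do
    Observe x_k and update the posterior
    Compute u_k^r from (4) and set v_k = 0
    if k ≥ k_0 and λ_k < k^ν then          (an alarm)
        v_k = sign(u_k^r − K̄_k x_k) · sqrt(λ_k (1 + p_k) / k)
    Apply u_k = u_k^r + v_k
end
```

At an alarm, $\lambda_{k+1}\ge(1+1/k)\lambda_k$. Therefore $\lambda_k\ge k^\nu/2$ for all large $k$.

## IV. Convergence Analysis

We draw $\theta^*$ from the prior. By Fubini's theorem, an almost sure conclusion then holds almost surely for Lebesgue-almost every fixed $\theta^*$. All statements below are almost sure and concern large times. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the sample path.

### A. Consistency of the Bayesian Estimator

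A *window* is a set of $\lceil\log^2k\rceil$ consecutive times starting at $k$.

**Lemma IV.1.** *Let $0<\nu\le1/2$. Then $P_k\to0$, $M_k\to\theta^*$, and the following hold.*

*(a) $|x_k|=O(\sqrt{\log k})$, $S_k/k\to\Sigma$, and $|P_k|\asymp1/\lambda_k$.*

*(b) $k^\nu\lesssim\lambda_k\lesssim R_k\lesssim k^\nu+\log^2k\sum_{j<k}\lambda_j^{-1}\lesssim k^{1-\nu}\log^2k$.*

*(c) The quantities $u_k-K^*x_k$, $\bar K_k-K^*$ and $e_k$ are $O(k^{-\nu/2}\log^2k)$. Also $\bar F_k=A^*+b^*\bar K_k+O(\sqrt{(\log k)/k})$.*

*(d) The window averages of $xx^\top$ and $(x^\top\Sigma^{-1}x)\,\omega(x)\omega(x)^\top$ converge to $\Sigma$ and $\Gamma$.*

*Proof.* The matrices $P_k$ decrease to a limit $P_\infty$, and

$$\sum_{j<k}\phi_j^\top P_\infty\phi_j\le\operatorname{tr}(P_\infty P_k^{-1})\le n+1 .$$

Since $\lambda_k\to\infty$, the last row of $P_\infty$ vanishes. So if $P_\infty\ne0$, some unit vector $q$ satisfies $q^\top x_k\to0$.

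By controllability, there is a least $j$ with $q^\top A^{*j}b^*\neq0$. Expanding $q^\top x_{k+j+1}$ gives $|u_k|\lesssim|x_k|+\sqrt{\log k}$. Thus $|x_k|\le\exp(ck)$ for some positive integer $c$.

For a fixed unit vector $q'$, the probability that $|q'^\top x_m|\le\varepsilon$ for all $k<m\le2k$ is at most $\varepsilon^k$. Take $\varepsilon=\exp(-5cn)$ and a net of the sphere with mesh $\exp(-3ck)$. A union bound and Borel–Cantelli, applied for each $c$, exclude $q^\top x_k\to0$. Hence $P_\infty=0$, and the martingale $M_k$ converges to $\theta^*$.

Put $\delta=u_k^r-K(M_k)x_k$. Comparing these two inputs in (4) gives

$$\delta^2\lesssim|P_k|^{1/2}|\delta|(|x_k|+|\delta|)+|P_k|(|x_k|+|\delta|)^2,$$

so $|\delta|\lesssim|P_k|^{1/2}|x_k|$. Therefore $x_{k+1}=F^*x_k+w_k+o(1+|x_k|)$. Compare this with the stationary solution of $x^\circ_{k+1}=F^*x_k^\circ+w_k$. Stability of $F^*$ gives $|x_k|=O(\sqrt{\log k})$, $S_k/k\to\Sigma$ and $R_k=o(k)$.

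Evaluating the quadratic form $P_k^{-1}$ at $(-K^{*\top};1)$ yields

$$\lambda_k+(\bar K_k-K^*)S_k(\bar K_k-K^*)^\top=\text{const}+R_k/H.\tag{5}$$

Thus $\bar K_k\to K^*$ and $\lambda_k=o(k)$, which completes (a).

The entries of $(M_k-\theta^*)P_k^{-1/2}$ are standard normal, so they are $O(\sqrt{\log k})$. This gives the estimate for $\bar F_k$. It also gives $(u_k-K^*x_k)^2\lesssim\lambda_k^{-1}\log^2k+k^{\nu-1}$. Together with (5), these prove (b) and (c).

By (c), $x_k-x_k^\circ\to0$, so it suffices to prove (d) for $x^\circ$, conditionally on $\theta^*$. For fixed $q$, let $g(x)$ be $q^\top x$ or $|\Sigma^{-1/2}x|\,q^\top\omega(x)$. Both are Lipschitz. The quantity $(\sum g(x_j^\circ)^2)^{1/2}$ over a window is then Lipschitz in the noise, with a constant independent of the window. Gaussian concentration bounds the probability of a fixed relative deviation by $2\exp(-c\log^2k)$. Borel–Cantelli and polarization finish the proof. □

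From now on, $0<\nu<1/2$.

### B. Behavior of the Control Policy

For a gain $K$ and a stable invertible matrix $F$, put

$$\Pi_{K,F}=\sum_{j\ge0}(F^\top)^j(Q+K^\top K)F^j,\qquad b^\circ(K,F)=-(\Pi_{K,F}F)^{-\top}K^\top .$$

The vector $b^\circ$ is the input vector for which $K$ is optimal with closed loop $F$. Define the *gap*

$$y_k=\hat b_k-b^\circ(\bar K_k,\bar F_k).$$

For $\theta=[A\ b]$ near $\theta^*$, $K$ near $K^*$ and $F=A+bK$, we have $\Pi_{K,F}=\Pi(\theta)+O(|K-K(\theta)|^2)$. Consequently

$$(b-b^\circ(K,F))^\top\Pi_{K,F}F=K+b^\top\Pi_{K,F}F=H(\theta)(K-K(\theta))+O(|K-K(\theta)|^2).\tag{6}$$

In particular, $y_k\to0$ and $H(M_k)(\bar K_k-K(M_k))=y_k^\top N+o(|y_k|)$.

We use the logarithmic variables

$$\ell_k=\log k,\quad i_k=\log\lambda_k,\quad h_k=\log|y_k|,\quad a_k=i_k-\tfrac12\ell_k,\quad z_k=h_k+\tfrac12i_k .$$

Thus $a_k$ compares the precision with $\sqrt k$, and $z_k$ compares the gap with the posterior standard deviation.

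Call $k$ *regular* if $y_k$ is defined and

$$\Phi_k:=h_k+\min(i_k,\ell_k-i_k)-\tfrac\nu4i_k\ge0 .$$

With $\eta=\nu^2/5$, late regular times satisfy

$$|y_k|\,k^{1/2}\ge k^\eta,\qquad |y_k|\,\lambda_k^{1/2}k^{1/4}\ge k^\eta .\tag{7}$$

We drop the time index when convenient. Write $e^r=u^r-\bar Kx$ and $\chi=y^\top\omega(x)/|y|$.

**Lemma IV.2.** *Along any sequence of regular times tending to infinity:*

*(a) $|e^r|\lesssim|y||x|$.*

*(b) If $\max(a,z)\to\infty$, then $e^r=-y^\top Nx/H+o(|y||x|)$.*

*(c) If $z\to-\infty$, then $|e^r|\lesssim\lambda\sqrt p\,|y|$. If also $a\to-\infty$, then $e^r=-\lambda\sqrt p\,|y|(\chi+o(1))/\beta$.*

*(d) If $a\le1$, then $|e^r|\gtrsim\lambda\sqrt p\,|y|(\chi^2-o(1))$.*

*Proof.* All the bounds are homogeneous in $(x,u)$, so normalize $|\Pi_k\bar Fx|=1$. Then $|Nx|\to1$ and $p\asymp1/k$. Put

$$\psi(e)=\sqrt{p+e^2/\lambda}-\sqrt p\ \asymp\ \min\Big(\frac{e^2}{\lambda\sqrt p},\frac{|e|}{\sqrt\lambda}\Big).$$

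By Assumption III.1 and (6), the objective at $u=\bar Kx+e$ is a constant plus

$$G(e)=(H+o(1))e^2+2|y|(\chi+o(1))e+2\beta\psi(e)+O(\sqrt p\,|e|+p).\tag{8}$$

This holds uniformly in $e$ at all late times, regular or not.

Let $E=\lambda\sqrt p\,|y|$. At regular times, (7) gives $\sqrt p=o(|y|)$ and $p=o(|y|E)$. The inequality $G(e^r)\le G(0)$ now gives (a).

In case (b), $\psi(e)=o(|y|^2)$ for $|e|\lesssim|y|$. On that range $G(e)=He^2+2|y|\chi e+o(|y|^2)$, which proves (b).

In case (c), if $|e^r|\ge E$, then $\psi(e^r)\lesssim|y||e^r|$. Since $|y|=o(\lambda^{-1/2})$, this forces $|e^r|\lesssim E$. If also $\lambda\sqrt p\to0$, then for $|e|\lesssim E$,

$$G(e)=\frac{\beta e^2}{\lambda\sqrt p}+2|y|\chi e+o(|y|E).$$

Minimizing proves (c).

In case (d), $\lambda\sqrt p\lesssim1$. For a small constant $c>0$, we get $G(-c\chi E)\le-|y|E(c\chi^2-o(1))$. On the other hand, $G(e)\ge-3|y||e|-o(|y|E)$ for every $e$. This proves (d). □

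**Lemma IV.3.** *The inequality $\Phi_k\ge\nu\ell_k/5$ holds infinitely often.*

*Proof.* Let $m_k=\min(\lambda_k,k/\lambda_k)$. Lemma IV.1 gives $m_k\ge k^{\nu-o(1)}$. It therefore suffices to show that $|y_k|\gtrsim(m_k\log k)^{-1/2}$ infinitely often.

Suppose first that there are finitely many alarms. Since $\lambda_k\gtrsim k^\nu$, we have $e_k^2\ge\nu\lambda_k/(2k)$ infinitely often. In the normalization of (8), at those times,

$$|e^r|\gtrsim\big(\lambda/(k\log k)\big)^{1/2}\gg\sqrt p .$$

Then $G(e^r)\le G(0)$ gives $|y|\gtrsim|e^r|+\psi(e^r)/|e^r|\gtrsim(m_k\log k)^{-1/2}$.

Now suppose that there are infinitely many alarms. For an alarm time $k$, let $k'$ be the first time with $\lambda_{k'}\ge2\lambda_k$. Then $k'=O(k)$ and $\lambda_{k'}\asymp\lambda_k\asymp k^\nu$.

Given $\mathcal F_k$, the increment $\hat b_{k'}-\hat b_k$ has second moment at least $n/(2\lambda_k)$. By Jensen's inequality, its fourth moment is at most that of $b^*-\hat b_k$, namely $n(n+2)/\lambda_k^2$. Apply the Paley–Zygmund inequality and conditional Borel–Cantelli to successive disjoint intervals $[k,k']$. This gives $|\hat b_{k'}-\hat b_k|\gtrsim\lambda_k^{-1/2}$ infinitely often.

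By (3) and Cauchy–Schwarz, $|\bar K_{k'}-\bar K_k|\lesssim\sqrt{\lambda_k/k}=o(\lambda_k^{-1/2})$. By Lemma IV.1(c), the change in $b^\circ(\bar K,\bar F)$ is also $o(\lambda_k^{-1/2})$. So $|y|\gtrsim\lambda^{-1/2}=m^{-1/2}$ at $k$ or at $k'$. □

### C. The Learning Cycle

Introduce the clocks

$$\Theta_m=\sum_{k<m,\ k\text{ regular}}\frac{\zeta_k^2}{|y_k|^2},\qquad t_m=\ell_m+i_m+\Theta_m,$$

and put $r=\beta^2/\beta_c^2$. The symbol $\Delta$ denotes an increment over a window.

**Lemma IV.4.** *There are a process $f_k=h_k+O(1)$ and a sum $X_k$ of martingale differences, with conditional variances $O(t_{k+1}-t_k)$, such that the following hold on windows of regular times. The variables $t$, $h$ and $f$ vary by $o(1)$, and*

$$\Delta(f-X)=U+D+o(\Delta\Theta+\Delta\ell),$$

*where:*

1. *Always, $U\asymp\Delta\Theta$, $\ \Delta i\asymp\exp(2z)\Delta\Theta$, and $|D|\lesssim\exp(a)(\Delta\Theta+\Delta\ell)$.*
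2. *If the window has no alarm, then $|D|\lesssim\Delta\ell$.*
3. *If $\max(a,z)\to\infty$, then $D=-(1+o(1))\Delta\ell$ and $\Delta\Theta\asymp\exp(-2a)\Delta\ell$.*
4. *If $z\to-\infty$ and there is no alarm, then $\Delta\Theta\lesssim\Delta\ell$. If also $a\to-\infty$, then $U=(1+o(1))\Delta\ell/(2r)$.*
5. *If $a\le0$, then $\Delta\Theta\gtrsim\Delta\ell$.*

*Proof.* For each $(K,F)$ with $F$ stable and invertible, define $\Gamma$ and $\beta_c$ by (2), using $\Pi_{K,F}F$ for $N$ and the stationary covariance of $F$ for $\Sigma$. The function $\beta_c^2/(s^\top\Gamma s)-(n-2)$ has mean zero on the sphere. It is therefore the spherical Laplacian of a mean-zero function $\varphi(s;K,F)$, smooth in all its arguments.

Set $f(y,K,F)=\log|y|+\varphi(y/|y|;K,F)$. Then

$$\operatorname{tr}\nabla_y^2f=\frac{\beta_c^2}{y^\top\Gamma y},\qquad y^\top\nabla_yf=1,\tag{9}$$

and derivatives of order $j\ge1$ in $y$ are $O(|y|^{-j})$. Put $f_k=f(y_k,\bar K_k,\bar F_k)$.

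By (3) and (6), and since $|\xi_k|=O(\sqrt{\log k})$,

$$y_{k+1}-y_k=\zeta_k\xi_k+d_k+B_k\xi_k+O(k^{-2+o(1)}),\qquad d_k=(HN^{-\top}\Sigma^{-1}+o(1))\frac{x_ke_k}{k}.\tag{10}$$

Here $d_k$ and $B_k$ are $\mathcal F_k$-measurable, and $|B_k|\lesssim|x_k|/k$.

At regular times, $|e_k|\lesssim|y_k||x_k|+\sqrt{\lambda_k/k}$. By (7),

$$|\zeta_k|/|y_k|=O(k^{-\eta}),\qquad |B_k|/|y_k|\le k^{-1/2-\eta+o(1)}.$$

The relative changes of $y$ and $\lambda$ in one step are thus at most $k^{-\eta+o(1)}$. Over a window they are $o(1)$.

Expand $f_{k+1}-f_k$ to second order. Define $X_{k+1}-X_k$ as the first-order terms in $\xi_k$, plus the centered version of $\frac12\zeta_k^2\xi_k^\top\nabla_y^2f\,\xi_k$. At times that are not regular, define it as zero. Its conditional variance is $O(\zeta_k^2/|y_k|^2+1/k)$. By (9), the leading remaining terms sum to

$$U=\frac{\beta_c^2}{2}\sum\frac{\zeta_k^2}{y_k^\top\Gamma y_k},\qquad D=\sum\nabla_yf^\top d_k .$$

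We may use the true $\Gamma$ and $\beta_c$ here because $(\bar K_k,\bar F_k)\to(K^*,F^*)$. The drift through the arguments $(K,F)$ is $O(|e_k||x_k|/k)=o(1/k)$. By the bounds above, all other terms are $o(\zeta_k^2/|y_k|^2+1/k)$.

Item 1 follows from $\zeta=(1+o(1))e/\lambda$, from (3), and from

$$|\nabla_yf^\top d|\lesssim\frac{\lambda}{\sqrt k}\cdot\frac{|x|}{\sqrt k}\cdot\frac{|\zeta|}{|y|}.$$

Item 2 follows from Lemmas IV.2(a) and IV.1(d).

For item 3, an alarm has $a\to-\infty$, and hence $z\to\infty$ and $|v|\asymp|y|\exp(a-z)=o(|y|)$. So Lemma IV.2(b) applies to $e$ with error $o(|y|(1+|x|))$. Averaging $xx^\top$ in (10) gives $\sum d_k=-(y+o(|y|))\Delta\ell$, and (9) gives $D$. Averaging $e^2$ gives $\Delta\Theta$.

Item 4 follows from Lemma IV.2(c). In its second case, Lemma IV.1(d) gives $\sum\zeta_k^2=(1+o(1))\,y^\top\Gamma y\,\Delta\ell/\beta^2$.

For item 5, the monitor never decreases $|e|$. Lemma IV.2(d) therefore gives $\Delta\Theta\gtrsim\sum p(\chi^4-o(1))$. Finally, $\sum p\chi^4\ge(\sum p\chi^2)^2/\sum p\asymp\Delta\ell$. □

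We control $X$ by the Dubins–Savage inequality [19]. It states that if $Y$ is a sum of martingale differences with accumulated conditional variance $\langle Y\rangle$, then for $c,c'>0$,

$$\Pr\big(\exists m:\ Y_m\ge c+c'\langle Y\rangle_m\big)\le\frac1{1+cc'}.$$

Take $c=j^3$ and $c'=1/j$, and apply Borel–Cantelli. For any given stopping times $\tau_j\to\infty$, we obtain, for all large $j$ with $\tau_j<\infty$,

$$|X_m-X_{\tau_j}|\lesssim(j^4+t_m-t_{\tau_j})/j\qquad\text{for all }m\ge\tau_j .\tag{11}$$

**Limit paths.** Take stretches of regular times starting at $k_j\to\infty$, and scales $L_j\to\infty$ with $|a_{k_j}|+|z_{k_j}|=O(L_j)$. Assume that $X_m-X_{k_j}=o(L_j)$ uniformly while $t_m-t_{k_j}=O(L_j)$.

Regard $a$, $z$ and the increments of $\ell,i,\Theta,h$ as functions of $t-t_{k_j}$, and divide both axes by $L_j$. Alarms have $a\to-\infty$, so items 1 and 2 give $|\Delta(f-X)|\lesssim\Delta t$. A subsequence therefore converges locally uniformly to a Lipschitz *limit path*, with $\ell'+i'+\Theta'=1$.

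We use limit paths in two situations. In the first, $\ell_{k_j}=O(L_j)$. Then $\ell,i,h,\Phi$ themselves have scaled limits, and

$$\nu\ell\le i\le(1-\nu)\ell,\qquad |a|+|z|\lesssim\ell .\tag{12}$$

In the second, there are only finitely many alarms. A point of a limit path is *free* if $i>\nu\ell$ or if there are only finitely many alarms.

**Lemma IV.5.** *Once a limit path has $(a,z)\ne(0,0)$, it turns around the origin for as long as it is defined. A turn starting at $(A,A)$, $A>0$, passes through $(0,-A)$ and $(-A_+,0)$, and ends at $(A_+,A_+)$. It lasts $O(A)$, and $\ell$ is constant on its last leg.*

*If all points are free, then $A_+=rA$ and $\ell$ increases by $2(1+r)A$. Whenever (12) applies, the value $\alpha=A/\ell$ at the start of a turn is mapped to*

$$\mathcal T(\alpha)=\min\Big\{\frac{r\alpha}{1+2(1+r)\alpha},\ \frac12-\nu\Big\},\tag{13}$$

*and $|a|/\ell\le\max(\alpha,\mathcal T(\alpha))$ during the turn.*

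*Proof.* A strict sign of $a$ or $z$ in the limit means that the unscaled variable tends to $\pm\infty$. Lemma IV.4 thus gives the following relations almost everywhere.

- Where $a<0$: $h'\asymp\Theta'\gtrsim\ell'$.
- Where $z<0$: $i'=0$. At free points, $\Theta'\lesssim\ell'$, and $h'=\ell'/(2r)$ if also $a<0$.
- Where $\max(a,z)>0$: $\Theta'=0$ and $h'=-\ell'$. Moreover, $i'=0$ if $a>z$, and $\ell'=0$ if $a<z$.

There are three sectors.

*Relaxation*, $a>\max(z,0)$. Here $\ell'=1$ and $(a,z)'=(-\frac12,-1)$.

*Stall*, $a<0$ and $z<0$. At free points, $\ell'\asymp1$ and $(a,z)'=(-\frac12,\frac1{2r})\ell'$. If a point that is not free is reached, then $i=\nu\ell$. Since $i'=0$, (12) freezes $\ell$ for the rest of the stall, and $z'\asymp1$.

*Burst*, $z>\max(a,0)$. Here $i'=1$, $\ell'=0$ and $(a,z)'=(1,\frac12)$.

The separating rays are crossed strictly in one direction. Near $\{a=0,z<0\}$, all points are free and $-a'=\ell'/2\gtrsim1$. Near $\{z=0,a<0\}$, we have $z'=h'+i'/2\gtrsim1$. Near $\{a=z>0\}$, we have $(a-z)'=1/2$.

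Integrating, the relaxation takes $(A,A)$ to $(0,-A)$ while $\ell$ increases by $2A$. A free stall reaches $(-rA,0)$ while $\ell$ increases by $2rA$. During the stall, $-a/\ell$ increases, and it is frozen if it reaches $1/2-\nu$ first. The burst takes $(-A_+,0)$ to $(A_+,A_+)$. All the claims follow. □

**Lemma IV.6.** *All large times are regular, $t_k\asymp\ell_k$, and $X_k=o(\ell_k)$.*

*Proof.* Let $\tau_j$ be the first time with $\ell\ge j^4$ and $\Phi\ge\nu\ell/5$. It is finite by Lemma IV.3. Consider the stretch of regular times beginning at $\tau_j$. Items 1 and 2 of Lemma IV.4 give

$$\Delta(f-X)\ge c\,\Delta\Theta-C\Delta\ell$$

with $c>0$. Also $|f|+i\lesssim\ell$ at regular times. Summing and using (11), we get, for large $j$ and throughout the stretch,

$$t_m-t_{\tau_j}\lesssim\ell_m,\qquad |X_m-X_{\tau_j}|\lesssim\ell_m/j .\tag{14}$$

Suppose that infinitely many of these stretches end. Let $k_j$ be the last time in the stretch with $\Phi\ge\nu\ell/5$. Take a limit path from $k_j$ with $L_j=\ell_{k_j}$, which (14) permits.

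On the set $\{z\ge a\ge0\}$, we have $2h\ge i-\ell$. By (12),

$$\Phi\ge\tfrac12(\ell-i)-\tfrac\nu4i\ge\tfrac\nu4\ell .\tag{15}$$

Outside this set, $\Phi'\ge0$ almost everywhere. Indeed, $\Phi'=h'+(1-\nu/4)i'$ where $a<0$, and $\Phi'=0$ during a relaxation. Hence $\Phi$ stays at least $\nu/5$, and the stretch cannot end in finite scaled time.

At some positive time the limit path either is at the origin or completes a burst. There (15) holds, contradicting the choice of $k_j$. So the stretches are infinite for large $j$, and (14) proves the remaining claims. □

### D. The Risk Threshold

**Theorem IV.7.** *Consider the single-input system of Section II with $n\ge3$ and the Gaussian prior of Section III. Run Algorithm 1 under Assumption III.1 with $0<\nu<1/2$, and define $\rho$ by (1) and (2). For Lebesgue-almost every $\theta^*$, almost surely, the posterior is consistent, $u_k-K^*x_k\to0$, and*

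$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}=\rho,\qquad \liminf_{k\to\infty}\frac{\log\lambda_k}{\log k}=1-\rho,\qquad \limsup_{k\to\infty}\frac{\log\lambda_k}{\log k}=\rho .$$

*The number of alarms is finite if $\nu<\beta_c^2/(\beta^2+\beta_c^2)$, and infinite if $\nu>\beta_c^2/(\beta^2+\beta_c^2)$.*

*Proof.* Consistency and convergence of the input are in Lemma IV.1. Put $\alpha_*=\rho-1/2$. The map $\mathcal T$ in (13) is nondecreasing, and its iterates from any point of $(0,1/2]$ converge to $\alpha_*$.

*Step 1: $\limsup|a_k|/\ell_k\le\alpha_*$.* Choose times that attain the upper limit, and let $L_j$ be their logarithms. Choose $k_j\to\infty$ so slowly that $t_{k_j}=o(L_j)$. By Lemma IV.6, we obtain a limit path that starts with $\ell=a=z=0$ and attains the upper limit at a positive time.

Consider a maximal interval on which $(a,z)\ne0$. At its left endpoint the path is at the origin. In each sector, the velocities found in Lemma IV.5 do not point from the origin into that sector. Infinitely many turns must therefore accumulate at the left endpoint.

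Every turn thus has infinitely many predecessors. Its starting value satisfies $\alpha\le\mathcal T^m(1/2)$ for all $m$, so $\alpha\le\alpha_*$. If $\alpha_*=0$, there is no such interval. This proves Step 1.

*Step 2: $g_k:=|a_k|+|z_k|$ is unbounded.* Otherwise $\lambda_k\asymp\sqrt k$, $|y_k|\asymp k^{-1/4}$, and the alarms cease. By (3) and Lemma IV.2(a),

$$|\bar K_k-K^*|\lesssim\sum_{j\ge k}j^{-5/4}|x_j|^2\lesssim k^{-1/4}.$$

Since $b^\circ(K^*,F^*)=b^*$, Lemma IV.1(c) shows that $Z_k=\sqrt{\lambda_k}(\hat b_k-b^*)$ is bounded.

However, $Z_k$ is standard normal given $\mathcal F_k$. For each $C$, the conditional probability of $\{\sup_j|Z_j|\le C\}$ given $\mathcal F_k$ is therefore bounded away from one. By consistency, this event belongs to $\mathcal F_\infty$. Lévy's zero–one law shows that it is null.

*Step 3: if $r>1$, then $\limsup g_k/\ell_k>0$.* Suppose that $g_k=o(\ell_k)$. Then the alarms cease, and all points of all limit paths are free. Amplitudes grow by the factor $r$ in each turn, and each turn lasts at most a constant times its amplitude. So there is $\delta\in(0,1)$, depending only on the sample path, such that every nonzero limit path on $[0,\infty)$ has $\limsup_{t\to\infty}g(t)/t>\delta$.

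Let $\tau_j$ be the first regular time $k\ge j$ with $g_k\ge j^4$. It is finite by Step 2. Let $k_j$ be the last $m\ge\tau_j$ with

$$g_m\ge\delta\,(j^4+t_m-t_{\tau_j}).\tag{16}$$

It exists because $g_m=o(t_m)$. Put $L_j=g_{k_j}$. By (11) and (16), the increments of $X$ are negligible on this scale. We obtain a limit path with $g(0)=1$.

At some $t>0$, this path satisfies $g(t)>1+\delta t$. Hence, for large $j$, some $m>k_j$ has $g_m>L_j+\delta(t_m-t_{k_j})$. This $m$ satisfies (16), a contradiction.

*Step 4: conclusion.* If $r>1$, apply the construction of Step 1 to times supplied by Step 3. This gives a nonzero limit path satisfying (12). Along its successive turns, $\alpha\to\alpha_*$. Each burst takes $a/\ell$ from $-\alpha$ to $\alpha$. Together with Step 1, this yields

$$\liminf a_k/\ell_k=-\alpha_*,\qquad\limsup a_k/\ell_k=\alpha_* .$$

If $r\le1$, then $\alpha_*=0$ and Step 1 alone gives these equalities. They are the two statements about $\lambda_k$.

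By Lemma IV.1(b), $\lambda_T\lesssim R_T\lesssim T^\nu+\log^2T\sum_{k<T}\lambda_k^{-1}$. The upper exponent of the left side is $\rho$, and that of the right side is at most $\rho$. This proves the regret formula.

If $\nu<1/(1+r)$, then $1-\rho>\nu$, so the alarms cease. If $\nu>1/(1+r)$, then $r>1$. Were the alarms to cease, the limit path above would be free, and $\alpha$ would converge to $(r-1)/(2(r+1))>1/2-\nu$. This contradicts (12). □

**Corollary IV.8.** *In the same setting, run (4) without a monitor. For almost every $\theta^*$, almost surely, either $\liminf\log\lambda_k/\log k=0$, or the three exponent formulas of Theorem IV.7 hold with $\rho=\max\{1/2,\beta^2/(\beta^2+\beta_c^2)\}$.*

*Proof.* Suppose the lower limit is positive. Choose a rational $\nu>0$ smaller than this limit, than $1/2$ and than $\beta_c^2/(\beta^2+\beta_c^2)$. For some $k_0$, the trajectory coincides with that of Algorithm 1 with parameters $(\nu,k_0)$ and the same noise. There are only countably many such pairs. □

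## V. Examples and Discussion

The bound $\beta_c^2\le n-2$ gives consequences that do not depend on the particular system. For three states and $\nu\le0.05$, Theorem IV.7 yields the following.

| Risk functional | $\beta^2$ | Regret exponent |
|---|---|---|
| VaR at level 0.95 | 2.71 | at least 0.73 |
| CVaR at level 0.95 | 4.25 | at least 0.80 |
| Worst case over the 80% credible ellipsoid | 15.8 | at least 0.94 |

For a credible ellipsoid of mass at least $1/2$, $\beta^2$ is at least the median of a chi-square law with $n(n+1)$ degrees of freedom. This exceeds $n-2$, so that design is above the threshold for every $n\ge3$.

In this setting, the expectation of [1] is partly confirmed. At every risk level, a sufficiently weak monitor acts only finitely often, and the policy then identifies the system unaided. It does so with regret exponent $1/2$ exactly when $\beta\le\beta_c$.

Above the threshold, no monitor exponent $\nu<1/2$ recovers that rate. The choice $\nu=1/2$ gives $R_T=O(\sqrt T\log^2T)$ at every risk level, by Lemma IV.1(b). The credible set also has no single polynomial contraction rate above the threshold when $\nu<1/2$. Its diameter, which is of order $\lambda_k^{-1/2}$, oscillates forever between $k^{-\rho/2+o(1)}$ and $k^{-(1-\rho)/2+o(1)}$.

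Our algorithm differs from the implementation in [1], which uses particles, credible boxes, a max–min reformulation and a Gaussian monitoring signal. We use the exact posterior, minimize the risk directly, and trigger on precision. The results are asymptotic and exclude a Lebesgue-null set of systems. They do not cover several inputs, fewer than three states or longer horizons. We also have not excluded the first alternative in Corollary IV.8.
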